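# A pathwise proof of the convergence rates of the stochastic Nesterov equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dambrine, Dossal, Puig and Rondepierre obtained convergence rates, in expectation and in probability, for an SDE associated to the Nesterov scheme on a convex function. We give a shorter proof of their main theorem. It estimates no moment of the Lyapunov energy: the martingale term is absorbed, path by path, into the maximum of the energy. Both rates follow from the resulting inequality, the polynomial bound in probability becomes exponential, and $\mathcal C^1$ regularity suffices. The same argument gives their two rates under growth and flatness conditions.

**Keywords:** Nesterov acceleration, SDEs, Lyapunov functions, exponential martingale, rate of convergence.

## 1 Introduction

Su, Boyd and Candès [14] showed that Nesterov's method for a convex function $F:\mathbb R^d\to\mathbb R$ is modeled by the equation $\ddot x+\frac\alpha t\dot x+\nabla F(x)=0$. To account for random errors on the gradient, Dambrine, Dossal, Puig and Rondepierre [4] study the SDE

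$$
\mathrm dX_t=V_t\,\mathrm dt,\qquad \mathrm dV_t=-\Big(\frac\alpha tV_t+\nabla F(X_t)\Big)\mathrm dt+\sqrt h\,\sigma(t)\,\mathrm dB_t. \tag{1}
$$

Here $h>0$ is the step size, $B$ is a standard Brownian motion in $\mathbb R^d$, and the process starts at a time $t_0>0$ from a deterministic point $(x_0,v_0)$. The noise level $\sigma$ is deterministic and satisfies, for some $C>0$ and $\varsigma\ge0$, a condition

$$
(D_{q,\varsigma})\qquad \forall t\ge t_0,\quad \int_{t_0}^t s^q\sigma(s)^2\,\mathrm ds\le Ct^\varsigma .
$$

Let $F^*=\min F$. Their main result [4, Theorem 3] concerns a convex $\mathcal C^2$ function, with $\alpha\ge3$ and $(D_{2,\varsigma})$ for some $\varsigma\in[0,2)$. It provides constants $C_\varsigma$ and $\widetilde C_\varsigma$ such that, for all $t\ge t_0$ and $\beta>0$,

$$
\mathbb E[F(X_t)-F^*]\le C_\varsigma t^{\varsigma-2},\qquad \mathbb P\big(F(X_t)-F^*\ge t^{-\beta}\big)\le\widetilde C_\varsigma t^{2(\varsigma+\beta-2)}. \tag{2}
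$$

The proof in [4] has two stages. Itô's formula for the energy $\mathcal E$ of [14] first bounds $\mathbb E[\mathcal E]$. It is then applied to $\mathcal E^2$, whose Laplacian is estimated and integrated in time using the first bound. Each stage discards the expectation of a stochastic integral, which calls for an integrability or localization argument. We know of no other proof of the whole statement. Bounds in expectation and almost sure bounds for related inertial systems were obtained by Krichene and Bartlett [6] and, under conditions corresponding to $\varsigma=0$, by Maulen-Soto et al. [9] and by Boţ and Schindler [3].

We keep the energy and replace both stages by one observation. The quadratic variation of the martingale part of $\mathcal E$ is controlled by $S=\max_{[t_0,t]}\mathcal E$. The exponential martingale inequality therefore gives

$$
S\le \tfrac12S+\mathrm{const}\cdot(1+\Gamma)\,t^\varsigma,\qquad\text{where }\ \mathbb P(\Gamma\ge u)\le e^{-u}.
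$$

Subtracting $S/2$ proves (2), with an exponential bound in probability. The only finiteness needed is that of the maximum of a continuous path. The same step gives the rates of [4, Theorems 4 and 5] in a few lines each.

The tools are known. The exponential martingale inequality is a standard source of pathwise estimates for SDEs [8], and Mertikopoulos and Staudigl [10] use stochastic exponentials for mirror descent on compact sets. In discrete time, Harvey et al. [5] exploit a variance that is bounded by the quantity under study. So do Liu et al. [7], who treat accelerated methods by means of recursively defined weights. Our contribution is the short form that this idea takes for (1).

Section 2 contains the absorption step and Section 3.1 completes the proof of (2). Section 3.2 treats growth and flatness conditions. Appendix A, which is not used elsewhere, discusses the explicit constants of [4, Theorems 4 and 5].

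## 2 On the absorption of the martingale term

We use one classical fact [11, Chapters II and IV]. Let $N$ be a continuous local martingale with $N_{t_0}=0$, and let $\theta>0$. Then $\exp(\theta N-\frac{\theta^2}2\langle N\rangle)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, the variable $\Gamma=\sup_{s\ge t_0}\big(\theta N_s-\frac{\theta^2}2\langle N\rangle_s\big)$ satisfies

$$
\Gamma\ge0,\qquad \mathbb P(\Gamma\ge u)\le e^{-u}\quad\text{for all }u\in\mathbb R. \tag{3}
$$

In particular $\mathbb E[\Gamma]\le1$.

**Proposition 1.** *Let $N$ be as above, let $H$ be a continuous process, and let $A$ be a deterministic continuous nondecreasing function with $A(t_0)=0$. Assume that*

$$
0\le H_s\le H_{t_0}+\frac d2A(s)+N_s,\qquad \mathrm d\langle N\rangle_s\le2H_s\,\mathrm dA(s)\qquad(s\ge t_0). \tag{4}
$$

*Fix $t\ge t_0$ and $a>0$ with $A(t)\le a$. Then, for some random variable $\Gamma$ satisfying (3),*

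$$
\max_{[t_0,t]}H\le2H_{t_0}+(d+4\Gamma)\,a .
$$

*Proof.* The maximum $S=\max_{[t_0,t]}H$ is finite, and $\langle N\rangle_t\le2aS$. Take $\theta=1/(2a)$ in the definition of $\Gamma$. For $s\le t$,

$$
N_s\le2a\Gamma+\frac{\langle N\rangle_s}{4a}\le2a\Gamma+\frac S2 .
$$

Hence $S\le H_{t_0}+\frac d2a+2a\Gamma+\frac S2$, which is the claim. □

## 3 Convergence rates for the Nesterov SDE

As in [4], we consider a global solution of (1) and assume that $F$ has a minimizer $x^*$. In all computations we translate so that $x^*=0$ and $F^*=0$, and we abbreviate $F(X_t)$ and $\nabla F(X_t)$ to $F$ and $\nabla F$.

### 3.1 Convergence rate for convex functions

**Theorem 1.** *Let $F$ be convex and $\mathcal C^1$, let $\alpha\ge3$, and assume $(D_{2,\varsigma})$. Set*

$$
\mathcal E_{t_0}=t_0^2\big(F(x_0)-F^*\big)+\tfrac12\|(\alpha-1)(x_0-x^*)+t_0v_0\|^2,\qquad c=2t_0^{-\varsigma}\mathcal E_{t_0}+(d+4)hC .
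$$

*Then the following holds with $q=2$. For each $t\ge t_0$ there is a random variable $\Gamma$ satisfying (3) such that*

$$
F(X_t)-F^*\le c\,(1+\Gamma)\,t^{\varsigma-q}. \tag{5}
$$

*Consequently, for all $t\ge t_0$ and $\beta>0$,*

$$
\mathbb E[F(X_t)-F^*]\le2c\,t^{\varsigma-q}, \tag{6}
$$

$$
\mathbb P\big(F(X_t)-F^*\ge t^{-\beta}\big)\le\exp\Big(1-\frac{t^{q-\varsigma-\beta}}c\Big)\le2c^2\,t^{2(\varsigma+\beta-q)}. \tag{7}
$$

This contains (2), with $C_\varsigma=2c$ and $\widetilde C_\varsigma=2c^2$. For $\beta=2-\varsigma-\epsilon$, the bound of order $t^{-2\epsilon}$ in [4] becomes $\exp(1-t^\epsilon/c)$. A tail lighter than exponential is impossible for $\Gamma$ in general, since $X_t$ is Gaussian when $F(x)=\frac12\|x\|^2$.

*Proof of Theorem 1.* Let $Z_t=(\alpha-1)X_t+tV_t$ and $\mathcal E_t=t^2F+\frac12\|Z_t\|^2$. By (1),

$$
\mathrm dZ_t=-t\nabla F\,\mathrm dt+\sqrt h\,t\sigma\,\mathrm dB_t .
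$$

The paths of $X$ are $\mathcal C^1$, so the ordinary chain rule applies to $t^2F$. Together with Itô's formula for $\frac12\|Z_t\|^2$, it gives

$$
\mathrm d\mathcal E_t=t\big(2F-(\alpha-1)\langle\nabla F,X_t\rangle\big)\mathrm dt+\frac d2\,\mathrm dA+\mathrm dN_t,
$$

where $\mathrm dA=ht^2\sigma^2\,\mathrm dt$ and $\mathrm dN_t=\sqrt h\,t\sigma\langle Z_t,\mathrm dB_t\rangle$.

The first term is nonpositive, because $\alpha-1\ge2$ and $\langle\nabla F,X_t\rangle\ge F\ge0$ by convexity. Also $\mathrm d\langle N\rangle_t=\|Z_t\|^2\mathrm dA\le2\mathcal E_t\,\mathrm dA$. Proposition 1 with $a=hCt^\varsigma$ yields

$$
t^2F(X_t)\le\mathcal E_t\le2\mathcal E_{t_0}+(d+4\Gamma)hCt^\varsigma\le c(1+\Gamma)t^\varsigma,
$$

which is (5).

For any $q$, (5) implies (6), since $\mathbb E[\Gamma]\le1$. It also implies (7): with $r=t^{q-\varsigma-\beta}/c$, the probability is at most $\mathbb P(\Gamma\ge r-1)\le e^{1-r}$, and $r^2e^{1-r}\le4/e<2$. □

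### 3.2 Convergence rates under growth and flatness conditions

For a function with a unique minimizer, the geometric hypotheses of [4] are the following inequalities, required for all $x\in\mathbb R^d$ and some $K>0$:

$$
(\mathcal G^r)\quad \frac K2\|x-x^*\|^r\le F(x)-F^*,\qquad\quad(\mathcal F_\gamma)\quad \gamma\big(F(x)-F^*\big)\le\langle\nabla F(x),x-x^*\rangle .
$$

One computation serves for both results below. Given $\lambda>0$, put

$$
Z_t=\lambda X_t+tV_t,\quad \mathcal E_t=t^2F+\tfrac12\|Z_t\|^2,\quad \kappa=\alpha-1-\lambda,\quad q=\lambda\gamma,\quad p=q-2 .
$$

The differential $\mathrm dZ_t$ now has the extra term $-\kappa V_t\,\mathrm dt$. Therefore

$$
\mathrm d\mathcal E_t=D_t\,\mathrm dt+\frac d2ht^2\sigma^2\,\mathrm dt+\sqrt h\,t\sigma\langle Z_t,\mathrm dB_t\rangle,\qquad D_t=2tF-\lambda t\langle\nabla F,X_t\rangle-\kappa\langle Z_t,V_t\rangle .
$$

If $(\mathcal F_\gamma)$ holds and $2\kappa\ge p$, substituting $tV_t=Z_t-\lambda X_t$ gives

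$$
tD_t\le-p\,\mathcal E_t+\lambda\kappa\langle Z_t,X_t\rangle . \tag{8}
$$

To remove the last term we consider $H_t=w(t)\mathcal E_t+U_t$, where $w>0$ is deterministic and $\mathcal C^1$, and $U$ has $\mathcal C^1$ paths. Suppose that

$$
w'\mathcal E+wD+U'\le0\qquad\text{and}\qquad H\ge\tfrac12w\|Z\|^2 . \tag{9}
$$

Then $H$ satisfies (4) with $\mathrm dA=hwt^2\sigma^2\,\mathrm dt$ and $\mathrm dN_t=\sqrt h\,wt\sigma\langle Z_t,\mathrm dB_t\rangle$, since $\mathrm d\langle N\rangle=w\|Z\|^2\mathrm dA$.

**Theorem 2.** *Let $F$ be a convex $\mathcal C^1$ function satisfying $(\mathcal G^2)$ and $(\mathcal F_\gamma)$ with $\gamma\in[1,2]$. Let $\alpha>1+\frac2\gamma$ and $q=\frac{2\alpha\gamma}{\gamma+2}$, and assume $(D_{q,\varsigma})$. Then (5), (6) and (7) hold for some constant $c$.*

This is the rate of [4, Theorem 4], now with an exponential tail. The energy in [4] contains a negative multiple of $\|X_t-x^*\|^2$. It controls $F$ only after a time $t_c$, so a second energy is needed before $t_c$. We use instead the nonnegative energy with an integrating factor, as Aujol, Dossal and Rondepierre [2] do in the deterministic case.

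*Proof of Theorem 2.* Take $\lambda=\frac{2\alpha}{\gamma+2}$, so that $2\kappa=p>0$. By $(\mathcal G^2)$,

$$
\mathcal E_t\ge\tfrac K2t^2\|X_t\|^2+\tfrac12\|Z_t\|^2\ge\sqrt K\,t\,\|X_t\|\,\|Z_t\| .
$$

With $b=\lambda\kappa/\sqrt K$, inequality (8) gives $D_t\le(-p/t+b/t^2)\,\mathcal E_t$. Thus (9) holds for $w=t^pe^{b/t}$ and $U=0$, and $H_t\ge t^qF$. Proposition 1 with $a=e^{b/t_0}hCt^\varsigma$ gives (5), hence (6) and (7), with

$$
c=e^{b/t_0}\big(2t_0^{p-\varsigma}\mathcal E_{t_0}+(d+4)hC\big).\qquad\square
$$

**Theorem 3.** *Let $F$ be a convex $\mathcal C^1$ function satisfying $(\mathcal G^\gamma)$ and $(\mathcal F_\gamma)$ with $\gamma>2$. Let $\alpha\ge\frac{\gamma+2}{\gamma-2}$ and $q=\frac{2\gamma}{\gamma-2}$, and assume $(D_{q,\varsigma})$. Then (5), (6) and (7) hold for some constant $c$.*

This is the rate of [4, Theorem 5], again with an exponential tail. The energy is that of [1, 4, 12], shifted by a constant which makes it nonnegative. It is most easily written in a dilated coordinate $t^\lambda X_t$, of the kind used in [13].

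*Proof of Theorem 3.* Take $\lambda=\frac2{\gamma-2}$, so that $p=2\lambda\le2\kappa$. Put

$$
Y_t=t^\lambda X_t,\qquad m=\max_{y\ge0}\Big(\frac{\lambda\kappa}2y^2-\frac K4y^\gamma\Big)<\infty,\qquad w=t^p,\qquad U_t=m-\frac{\lambda\kappa}2\|Y_t\|^2 .
$$

Since $U_t'=-\lambda\kappa t^{p-1}\langle Z_t,X_t\rangle$, the first condition in (9) is exactly (8). By $(\mathcal G^\gamma)$ we have $U_t\ge-\frac K4\|Y_t\|^\gamma\ge-\frac12t^qF$. Hence

$$
H_t\ge\tfrac12t^qF+\tfrac12w\|Z_t\|^2,
$$

and the second condition holds too. Proposition 1 with $a=hCt^\varsigma$ gives (5), hence (6) and (7), with $c=4t_0^{-\varsigma}H_{t_0}+2(d+4)hC$. □

## 4 Conclusion

The three rates of [4] for the Nesterov SDE come from one property: the energy dominates the square of the variable on which the noise acts. The martingale term then costs at most half of the maximum of the energy, plus a variable with an exponential tail. The geometry of $F$ serves only to choose the energy. It would be interesting to look for energies with this property in the stochastic high resolution equations mentioned at the end of [4].

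## A Explicit constants

Theorems 4 and 5 of [4] display constants that differ from those of Section 3.2. We derive bounds of their form, using the energies of [4], and indicate the corrections they need. Their bounds in probability then follow from Markov's inequality.

Suppose that $0\le H_t\le m_0+\frac d2A(t)+N_t$ for all $t$, with $m_0$ deterministic. On bounded intervals the local martingale $N$ is then bounded below by a constant, so it is a supermartingale. Hence

$$
\mathbb E[H_t]\le m_0+\tfrac d2A(t). \tag{10}
$$

**The setting of Theorem 2.** Let $\mathcal E_M=F+\frac12\|V\|^2$ and

$$
t_c=\max\big(t_0,\lambda\sqrt{\gamma/K}\big),\qquad L=t_c^q\Big(1+\frac\lambda{t_0\sqrt K}\Big)^2,\qquad \nu=\lambda-\kappa=1+\frac{2-\gamma}{\gamma+2}\alpha .
$$

We claim that, with $C_\varsigma=hCLt_0^{-q}$,

$$
\forall t\ge t_c,\qquad \mathbb E[F(X_t)-F^*]\le2^\nu\Big[t_c^{-\varsigma}L\,\mathcal E_M(t_0)+\frac d2C_\varsigma\Big]t^{\varsigma-q}. \tag{11}
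$$

Since $2^\nu\le2\exp\big(\frac{2-\gamma}{\gamma+2}\alpha\big)$, this implies the bound of [4, Theorem 4], whose statement leaves $C_\varsigma$ unspecified.

Put $G_t=\mathcal E_t-\frac{\lambda\kappa}2\|X_t\|^2$ and $\rho(t)=1-\frac{\lambda\kappa}{Kt^2}$. For $t\ge t_c$ we have $\frac12\le\rho\le1$ and $G_t\ge\rho t^2F\ge\frac K2\rho t^2\|X_t\|^2$. By (8), the drift of $G$ without its Itô correction satisfies

$$
D_t-\lambda\kappa\langle X_t,V_t\rangle\le\frac{-pG_t+\lambda\kappa\nu\|X_t\|^2}t\le\Big(-\frac pt+\nu\frac{\rho'}\rho\Big)G_t .
$$

The corresponding drift of $\mathcal E_M$ is $-\frac\alpha t\|V_t\|^2\le0$.

Define $H_t=2^\nu L\,\mathcal E_M(t)$ for $t<t_c$, and $H_t=t^p\rho^{-\nu}G_t$ for $t\ge t_c$. The triangle inequality and $(\mathcal G^2)$ give $\mathcal E_t\le(t+\lambda/\sqrt K)^2\mathcal E_M(t)$. Hence $H_{t_c}\le2^\nu L\,\mathcal E_M(t_c)$, so the switch at $t_c$ can only decrease $H$. Thus (10) applies with $m_0=2^\nu L\,\mathcal E_M(t_0)$, and on both time intervals

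$$
\mathrm dA\le2^\nu Lt_0^{-q}\,ht^q\sigma^2\,\mathrm dt .
$$

For $t\ge t_c$ we have $H_t\ge\rho^{1-\nu}t^qF\ge t^qF$, and (11) follows.

The proof in [4] uses $C_\varsigma=C$, but omits the Itô correction of $\mathcal E_M$. That value is not admissible. Take $d=h=K=1$, $F(x)=x^2/2$, $\gamma=2$, $\alpha=4$, $\varsigma=0$ and $x_0=v_0=0$. Let $\sigma$ be supported in $[t_0,2t_0]$, with $\int s^4\sigma^2\,\mathrm ds=C=1$. Variation of constants gives

$$
X_t=\int_{t_0}^ts^4\big(u(s)v(t)-v(s)u(t)\big)\sigma(s)\,\mathrm dB_s,\qquad u(t)=\frac{\cos t+t\sin t}{t^3},\quad v(t)=\frac{\sin t-t\cos t}{t^3}.
$$

At $t=\pi>t_c=2\sqrt2$, the kernel multiplying $\sigma(s)$ is equivalent to $s/\pi^2$ as $s\to0$. So $\mathbb E[X_\pi^2]$ grows like $t_0^{-2}$ as $t_0\to0$, and $C_\varsigma$ must depend on $t_0$.

**The setting of Theorem 3.** Here we follow [4], whose energy is $\mathcal H=H-m$. Put

$$
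\delta=\frac2\gamma,\qquad k=\frac{\lambda\kappa}2\Big(\frac2K\Big)^\delta,\qquad M=t_0^{-\varsigma}\max(\mathcal H_{t_0},0)+\frac d2hC .
$$

By $(\mathcal G^\gamma)$ we have $\mathcal H_t\ge t^qF-k(t^qF)^\delta$. The number $y=t^q\,\mathbb E[F(X_t)]$ is finite by Theorem 3, so (10) and Jensen's inequality give $y\le Mt^\varsigma+ky^\delta$. It follows that $y^{1-\delta}\le(Mt^\varsigma)^{1-\delta}+k$: this is clear if $y\le Mt^\varsigma$, and otherwise we divide by $y^\delta$. Therefore

$$
\forall t\ge t_0,\qquad\mathbb E[F(X_t)-F^*]\le\Big(M^{1-\delta}+k\,t_0^{-\varsigma(1-\delta)}\Big)^{\frac1{1-\delta}}t^{\varsigma-q}. \tag{12}
$$

Theorem 5 of [4] states (12) with $M=t_0^{-\varsigma}\mathcal H_{t_0}+\frac d2C$ and $k=\frac12\lambda\alpha K^{-\delta}$. A factor $2^\delta$ is lost in its proof, and the bound can fail with these values. Take $d=h=1$, $F(x)=|x|^3$, $\gamma=3$, $K=2$, $\alpha=63$ and $\sigma=0$. Then $X_t=40t^{-2}$ is a solution, with $t^6F(X_t)=64000$ and $\mathcal H=-32000$. For $\varsigma=0$ and $C=64000$, the stated bound on $t^6F(X_t)$ is $63^3/4<64000$. Neither correction affects the rates.
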